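# Robust Tensor Completion: Limits of Surrogates, a Moment Relaxation and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Tensor Completion (RTC) asks for a low-rank tensor given partial observations, some of which are grossly corrupted. Minimizing the average rank plus the $\ell_0$-norm is commonly regarded as the ideal model, and nonconvex surrogates are designed to reproduce its solutions. In this paper, we show that a polynomial-time method tolerates polynomially more corruption than that model. Consider an $n\times n\times n_3$ tensor with average rank $r$ and standard incoherence $\mu$, corrupted at random positions, and put $\omega=\sqrt{n/n_3}/(\mu r)$. First, we prove that the ideal model, its convex relaxation and all its equivalent surrogates can fail at corruption density $\omega^2$, up to a logarithmic factor, for every choice of penalty parameters. Then, we construct a semidefinite relaxation that is exact up to density of order $\min\{1,\omega\}$, again up to a logarithmic factor. It needs no joint incoherence, allows adversarial corruption values, and has a dimension-free error bound under additional dense noise. The result holds for any fixed sample ratio above $1/2$, and for any fixed positive sample ratio under a bound on the condition number. For $n\times n$ matrices of rank of order $n/(\mu\log n)$, it corrects order $\sqrt{n\log n}$ errors per row, where earlier guarantees under the same assumption allow $O(\log n)$.

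**Key words.** robust low-rank tensor completion, equivalent surrogates, joint incoherence, moment relaxation, error bounds

**AMS subject classifications.** 15A69, 90C22, 90C26

## 1. Introduction.

Videos, multispectral images and other multiway data are often both incomplete and damaged by impulse noise. In the t-product framework [17], the basic model for restoring them minimizes the tensor average rank plus a multiple of the $\ell_0$-norm of the residual. Its convex relaxation uses the tubal nuclear norm (TNN) and the $\ell_1$-norm [16, 20]. Zhao, Bai, Sun and Zheng [23] constructed nonconvex surrogates, including the MCP and SCAD functions, that have the same global solutions as the basic model under bound constraints. They solved these by proximal majorization-minimization and showed that a good initial estimator lowers their upper bound on the error. This leaves open how much more can be recovered by going beyond the convex model, and whether the basic model is the right target.

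We study these questions for $n\times n\times n_3$ tensors whose entries are corrupted independently with probability $\alpha$. The main assumption is standard incoherence: all leverage scores are at most $\tau=\mu r/n$, where $r$ is the average rank. Put
$$N:=nn_3,\qquad \omega:=\frac{1}{\tau\sqrt N}=\frac{1}{\mu r}\sqrt{\frac{n}{n_3}} .$$

Without corruption, standard incoherence suffices for completion [6, 16], and for matrices it gives the optimal sampling rate [12]. With corruption, there are two kinds of guarantee. Candès et al. [4] and Chen et al. [7] for matrices, and Jiang and Ng [16] and Lu et al. [20] for tensors, allow a constant $\alpha$. They also assume joint incoherence, an entrywise bound on the product of the singular factors. Standard incoherence implies their bound only when $\omega\gtrsim\log N$. The recent analysis of the factorized $\ell_1$ model by Gong et al. [10] is likewise confined to matrix ranks of order $\sqrt n$. On the other hand, Hsu et al. [15] and Netrapalli et al. [21] need only standard incoherence, but allow only $O(1/\tau)$ errors per row and column. On the block circulant matrix of a tensor, this means $\alpha\lesssim\omega/\sqrt N$.

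Hence the known tolerance drops sharply as $\omega$ falls below one. This range includes every tensor with $n_3\ge n$ and $r>1$. Some drop is expected. Chen [6] showed, under the planted clique conjecture, that no efficient algorithm handles density $1/3$ for matrices with $\omega\le n^{-\varepsilon}$. His result says nothing about vanishing densities.

The main contributions of this paper are as follows.

- We prove that the basic model can fail once $\alpha\gtrsim\omega^2\log N$ (Theorem 3.1). The same instance defeats the convex model, all the equivalent surrogates of [23], and every other combination of a monotone spectral penalty with a concave sparsity penalty.
- Our main result is that a semidefinite program of polynomial size recovers the tensor exactly when $\alpha\lesssim\min\{1,\omega/\sqrt{\log N}\}$ and $\mu r\lesssim n/\log N$ (Theorem 5.4). As far as we know, this is new even for fully observed matrices.
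- Under additional dense noise, the error is at most a multiple of the noise level that depends only on the sample ratio. The corresponding factor for stable principal component pursuit in [24] grows with the dimension.

The following table compares the densities for $\omega<1$ and a fixed sample ratio, omitting logarithmic factors.

| | general | $n\times n\times n$, $\mu=1$ | $n\times n$, $\mu r\approx n/\log n$ |
|---|---|---|---|
| guarantee from [15, 21] | $\omega/\sqrt N$ | $1/(rn)$ | $1/n$ |
| all surrogate models can fail | $\omega^2$ | $1/r^2$ | $1/n$ |
| guarantee of this paper | $\omega$ | $1/r$ | $1/\sqrt n$ |

Several ingredients come from earlier work. We turn an identifiability proof into an algorithm through moment relaxations [13, 19], as is done in robust statistics [14, 18]. Applying a spectral test inside the neighborhood of a vertex is an idea of Alon et al. [1] for planted cliques, and Chin et al. [8] passed a spectral threshold for block models with many communities. Barak et al. [2] showed that small overlaps between supports force high rank. A simpler form of our regrouping of factors appears in [3]. The new step is Lemma 5.1, which shows that neighborhood tests control the corruption pattern against all incoherent subspaces at once.

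Section 2 fixes the notation. Section 3 establishes the limit of the surrogate models, and Section 4 presents the relaxation. Its error bound is proved in Section 5, and Section 6 concludes. The concentration estimates are in Appendix A.

## 2. Preliminaries.

Tensors are real, of size $n\times n\times n_3$, and written in script letters. We assume $N\ge2$. The letters $c$ and $C$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the spectral norm, $\circ$ is the entrywise product, and $J$ is the all-ones matrix. The projection $\mathcal P_\Omega$ keeps the entries in $\Omega$.

Let $\widehat L^{(1)},\dots,\widehat L^{(n_3)}$ be the frontal slices of $\mathcal L$ after the discrete Fourier transform along the third mode. The average rank is $\operatorname{rank}_a(\mathcal L)=n_3^{-1}\sum_f\operatorname{rank}\widehat L^{(f)}$, and $\|\mathcal L\|=\max_f\|\widehat L^{(f)}\|$.

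The block circulant matrix $\operatorname{bcirc}(\mathcal L)\in\mathbb R^{N\times N}$ has the entry $\mathcal L_{i,j,s-t}$ in row $(i,s)$ and column $(j,t)$, with the third index taken modulo $n_3$. Its singular values are those of the Fourier slices, and $\|\operatorname{bcirc}(\mathcal L)\|_F=\sqrt{n_3}\|\mathcal L\|_F$. We index its rows by $x$ and its columns by $y$.

For a tensor index $e=(i,j,k)$, let $\Pi_e$ be the $0$–$1$ matrix of the $n_3$ positions that carry $e$. Each $\Pi_e$ has at most one nonzero entry per row and column, and $\sum_e\Pi_e=J$. In particular, the positions in one row or one column carry distinct tensor entries.

**Definition 2.1 (Standard incoherence).** *A tensor $\mathcal L$ is $\tau$-incoherent, where $0<\tau\le1$, if the orthogonal projections onto the column space and the row space of $\operatorname{bcirc}(\mathcal L)$ have all diagonal entries at most $\tau$.*

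These diagonal entries are the leverage scores of the Fourier slices, averaged over the frequencies. Their mean is $r/n$ with $r=\operatorname{rank}_a(\mathcal L)$, so $\tau=\mu r/n$ for some $\mu\ge1$. Individual Fourier slices may have full rank.

**Assumption 2.2.** *The tensor $\mathcal L^\star$ is fixed and $\tau$-incoherent. Independent random sets $\Omega$ and $\Gamma$ contain each index independently with probabilities $p$ and $\alpha$, respectively. We observe $\Omega$ and $\mathcal P_\Omega(\mathcal X)$, where*
$$\mathcal X=\mathcal L^\star+\mathcal M^\star+\mathcal N,\qquad \operatorname{supp}\mathcal M^\star\subseteq\Gamma,\qquad\|\mathcal P_\Omega(\mathcal N)\|_F\le\delta .$$
*The tensors $\mathcal M^\star$ and $\mathcal N$ are otherwise arbitrary and may depend on $\Omega$ and $\Gamma$.*

Since $\mathcal M^\star$ may vanish on part of $\Gamma$, the number $\alpha$ need only be an upper bound on the corruption probability.

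**Lemma 2.3 (Matrix Bernstein inequality [22, Theorem 1.6]).** *Let $Z_l$ be independent, centered $d_1\times d_2$ random matrices with $\|Z_l\|\le b$. Suppose that $\sum_l\mathbb EZ_lZ_l^H$ and $\sum_l\mathbb EZ_l^HZ_l$ have norm at most $v$. Then*
$$\mathbb P\Big(\Big\|\sum_lZ_l\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

In particular, if $d_1,d_2\le N^2$, then with probability at least $1-N^{-10}$,
$$\Big\|\sum_lZ_l\Big\|\le C\big(\sqrt{v\log N}+b\log N\big).\tag{2.1}$$

## 3. The Limit of Surrogates for the Robust Tensor Completion Model.

### 3.1. A Family of Models.

Consider the bound constrained problem
$$\min_{\mathcal L,\mathcal M}\ \Phi(\mathcal L)+\sum_eg(|\mathcal M_e|)\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal L+\mathcal M)=\mathcal P_\Omega(\mathcal X),\ \ \|\mathcal M\|_\infty\le b_m,\ \ \|\mathcal L\|\le b_l.\tag{3.1}$$
Here $\Phi$ is any function that is nondecreasing in each ordered singular value of each Fourier slice. It may take the value $+\infty$, but is finite at $\mathcal L^\star$. The function $g:[0,\infty)\to[0,\infty)$ is concave, with $g(0)=0<g(1)$. The regularization parameter is absorbed into $g$.

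This family contains the basic model, the convex model and all the equivalent surrogates in [23, Section 3]. It also contains Schatten quasi-norms, truncated nuclear norms and hard rank constraints.

### 3.2. Failure of the Family.

Let $r$ divide $n$ and put $d=n/r$. Let the first frontal slice of $\mathcal L^\star$ be block diagonal with $r$ all-ones blocks of size $d\times d$, and let the other slices vanish. Every Fourier slice has exactly $r$ nonzero singular values, all equal to $d$. Thus $\tau=1/d$ and $\mu=1$.

Put $h=1/(68\log N)$. Let $\mathcal M^\star$ take independent uniformly random values $\pm h$ on $\Gamma\setminus\operatorname{supp}\mathcal L^\star$ and vanish elsewhere, and let $\mathcal N=0$.

**Theorem 3.1.** *For this instance, suppose that $\alpha p\ge544\,\omega^2\log N$. With probability at least $1-3N^{-3}$, the following holds simultaneously for all $\Phi$ and $g$ as above, all $b_l\ge\|\mathcal L^\star\|$ and all $b_m\ge1$: no global solution of (3.1) has $\mathcal L=\mathcal L^\star$.*

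*Proof.* We spend the available rank on fitting corruptions. Put $q=8d^2/(hN)$. Since $\omega^2=d^2/N$, the hypothesis says that $q\le\alpha p$. It also implies $d\le N/2$.

Consider the indices of $(\Omega\cap\Gamma)\setminus\operatorname{supp}\mathcal L^\star$ in the first $r$ horizontal slices. Keep each independently with probability $q/(\alpha p)$. Call the resulting set $S$, and put $\mathcal W=\mathcal P_S(\mathcal M^\star)$.

The size of $S$ is binomial with mean $qr(N-d)\ge4rd^2/h$. By the Chernoff bound, $|S|\ge2rd^2/h$ except with probability $e^{-1/(2h)}\le N^{-3}$.

Each $\widehat W^{(f)}$ is supported on $r$ rows. It is a sum of independent centered matrices, one for each entry, to which Lemma 2.3 applies with $b=h$ and $v=h^2qN=8hd^2$. Taking $t=d$ and a union bound over $f$ gives
$$\mathbb P(\|\mathcal W\|>d)\le2Ne^{-1/(17h)}=2N^{-3}.$$

Suppose that neither exceptional event occurs. Then each ordered singular value of $\widehat W^{(f)}$ is at most the corresponding one of the $f$-th Fourier slice of $\mathcal L^\star$. Hence $\Phi(\mathcal W)\le\Phi(\mathcal L^\star)$.

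The residual $\mathcal P_\Omega(\mathcal X-\mathcal W)$ is obtained from $\mathcal P_\Omega(\mathcal M^\star)$ by deleting the entries in $S$ and inserting at most $rd^2$ ones. So $\mathcal W$ and this residual form a feasible pair. Concavity gives $g(h)\ge hg(1)$. Therefore the objective value of this pair, minus that of any feasible pair with $\mathcal L=\mathcal L^\star$, is at most
$$rd^2g(1)-|S|\,g(h)\le-rd^2g(1)<0.\qquad∎$$

Theorem 3.1 concerns global solutions, so it cannot be avoided by a tighter surrogate or a more accurate solver. The models (3.1) see the sizes of the residual entries but not their arrangement. The next section uses the arrangement.

## 4. The Moment Relaxation Algorithm.

### 4.1. A Polynomial System.

Let $X=\operatorname{bcirc}(\mathcal P_\Omega(\mathcal X))$, and let $O$ be the block circulant matrix of the indicator of $\Omega$. Our unknowns are $N\times N$ matrices $L,P,Q,G$, where $P$ and $Q$ are symmetric. They stand for the low-rank matrix, its two projections and the corruption pattern. The matrix $G$ plays the role of the support variable in the complementarity formulation of [23].

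Put $K=G-\alpha J$. For each row $x_0$ and column $y_0$, define the *link matrix*
$$H^{x_0y_0}_{xy}=\begin{cases}K_{xy_0}K_{xy}K_{x_0y},&x\ne x_0,\ y\ne y_0,\\0,&\text{otherwise}.\end{cases}\tag{4.1}$$
Roughly, this is the centered pattern restricted to the rows corrupted in column $y_0$ and the columns corrupted in row $x_0$. For a random pattern, $\|K\|$ is about $\sqrt{\alpha N}$, whereas a link matrix has norm about $\alpha\sqrt N$. This difference produces the gain from $\omega^2$ to $\omega$.

With a sufficiently large absolute constant $C_0$, set
$$\varepsilon=C_0(\alpha+\tau\log N),\qquad\kappa=C_0\big(\alpha\sqrt{N\log N}+\log N\big).$$
We impose, for all indices,
$$P^2=P,\quad Q^2=Q,\quad PL=L=LQ,\quad P_{xx}\le\tau,\quad Q_{yy}\le\tau,\tag{4.2}$$
$$G\circ G=G,\qquad\|O\circ(J-G)\circ(X-L)\|_F^2\le n_3\delta^2,\tag{4.3}$$
$$P\operatorname{Diag}(G(:,y))P\preceq\varepsilon I,\qquad Q\operatorname{Diag}(G(x,:))Q\preceq\varepsilon I,\tag{4.4}$$
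$$\|H^{x_0y_0}\|\le\kappa.\tag{4.5}$$
A constraint $\|B\|\le t$ always means $\begin{pmatrix}tI&B\\B^T&tI\end{pmatrix}\succeq0$.

The missing entries are handled in one of two ways, each with a constant $\Lambda$.

**Case I: $p>1/2$.** Put $\Lambda=6/(2p-1)$, $\rho=(3-2p)/4$ and $F=J-O$. We add
$$P\operatorname{Diag}(F(:,y))P\preceq\rho I,\qquad Q\operatorname{Diag}(F(x,:))Q\preceq\rho I.\tag{4.6}$$

**Case II: $0<p\le1$.** Put $\Lambda=9p^{-3/2}$. We assume that a lower bound $\sigma>0$ for the nonzero singular values of $\operatorname{bcirc}(\mathcal L^\star)$ is given, and that
$$(\|\mathcal L^\star\|/\sigma)^2\,\tau\log N\le cp^2.\tag{4.7}$$
We add one more unknown $N\times N$ matrix $T$ and the constraints
$$TL=Q,\qquad\|T\|\le1/\sigma,\qquad\|(J-O/p)\circ L\|\le\sigma\sqrt p/20.\tag{4.8}$$

In both cases our hypothesis is
$$\zeta:=\max\Big\{\alpha,\ \tau\log N,\ \alpha\tau\sqrt{N\log N}\Big\}\le c\Lambda^{-8}.\tag{4.9}$$

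The *true point* consists of $L^\star=\operatorname{bcirc}(\mathcal L^\star)$, the projections $P^\star$ and $Q^\star$ onto its column and row spaces, the block circulant indicator $G^\star$ of $\Gamma$, and the pseudoinverse $T^\star$ of $L^\star$.

**Lemma 4.1.** *Let Assumption 2.2 and (4.9) hold in Case I or Case II, with $c$ sufficiently small. With probability at least $1-N^{-3}$, the true point satisfies all the constraints, and*
$$\|O\circ A\|_F^2\ge\tfrac p2\|A\|_F^2\quad\text{whenever }(I-P^\star)A(I-Q^\star)=0.\tag{4.10}$$
*This event depends only on $\Omega$ and $\Gamma$.*

The proof is given in Appendix A.

### 4.2. The Relaxation.

A linear functional $\mathsf E$ on the polynomials of degree at most $16$ in the unknowns is called *feasible* if the following hold whenever the argument of $\mathsf E$ is within this degree:

1. $\mathsf E[1]=1$, and $\mathsf E[u^2]\ge0$ for every polynomial $u$.
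2. $\mathsf E[uw]=0$ for every polynomial $u$ and every scalar equality constraint $w=0$.
3. $\mathsf E[u^TBu]\ge0$ for every inequality constraint $B\succeq0$ and every polynomial vector $u$ with $2\deg u+\deg B\le16$.

These conditions form a semidefinite feasibility problem of size $N^{O(1)}$ in the values of $\mathsf E$ on monomials [13, 19]. Evaluation at any solution of the polynomial system is a feasible functional.

**Algorithm 4.1** (Moment relaxation for RTC).

1. Input $\Omega$, $\mathcal P_\Omega(\mathcal X)$, $p$, $\alpha$, $\tau$, $\delta$ and, in Case II, $\sigma$.
2. Find a feasible functional $\mathsf E$.
3. Output $\mathcal L^c$, where $\mathcal L^c_e$ is the average of $\mathsf E[L_{xy}]$ over the $n_3$ positions carrying $e$.

## 5. Error Bounds.

Throughout this section we work on the event of Lemma 4.1 and fix a feasible $\mathsf E$. For matrices with polynomial entries of degree at most $8$, put
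$$\langle A,B\rangle=\mathsf E\operatorname{Tr}(A^TB),\qquad\|A\|_{\mathsf E}=\langle A,A\rangle^{1/2}.$$
This form is positive semidefinite, so the Cauchy–Schwarz and triangle inequalities hold. We write $\equiv$ for identities that follow from the equality constraints; they may be substituted under $\mathsf E$. Every polynomial to which $\mathsf E$ is applied below has degree at most $16$. We use three rules.

**(R1)** The maps $A\mapsto PA$, $A\mapsto AQ$ and $A\mapsto G\circ A$ are self-adjoint and idempotent under $\mathsf E$. For example, $\|A\|_{\mathsf E}^2=\|PA\|_{\mathsf E}^2+\|(I-P)A\|_{\mathsf E}^2$. Hence these maps and their complements do not increase $\|\cdot\|_{\mathsf E}$.

**(R2)** Applying (4.4) to the columns or rows of $A$ gives
$$\|G\circ(PA)\|_{\mathsf E}\le\sqrt\varepsilon\|A\|_{\mathsf E},\qquad\|G\circ(AQ)\|_{\mathsf E}\le\sqrt\varepsilon\|A\|_{\mathsf E}.$$
In Case I, (4.6) gives the same bounds with $F$ and $\rho$ in place of $G$ and $\varepsilon$.

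**(R3)** A constraint $\|B\|\le t$ gives $2\mathsf E[u^TBv]\le t\,\mathsf E[u^Tu+v^Tv]$ for polynomial vectors $u,v$. Taking $u=Bv/t$ yields $\|BA\|_{\mathsf E}\le t\|A\|_{\mathsf E}$.

The same rules hold for the starred matrices, because a constant positive semidefinite matrix defines a sum of squares. For the same reason, (4.10) holds with $\|\cdot\|_{\mathsf E}$ in place of $\|\cdot\|_F$.

Rule (R2) relates each corruption pattern only to its own subspaces. To compare two solutions, we must relate the pattern of one to the subspaces of the other, which may depend on it arbitrarily. The link matrices do this.

**Lemma 5.1.** *Let $\eta=\alpha+(\tau(\kappa+3))^{1/4}$. For every polynomial matrix $A$ of degree at most $2$,*
$$\|P\,(G\circ(AQ))\|_{\mathsf E}\le\eta\|A\|_{\mathsf E}.$$
*This remains true if $(P,Q)$ is replaced by $(P^\star,Q^\star)$, or if $G$ is replaced by $G^\star$.*

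*Proof.* We use only the conditions on $P$ and $Q$ in (4.2), the identity $G\circ G=G$, and (4.5). None of these couples $G$ with $(P,Q)$, so one argument covers all cases.

Write $\mathsf PA=PA$, $\mathsf QA=AQ$ and $\mathsf KA=K\circ A$. The map $\mathsf K$ is self-adjoint. It is a contraction because
$$1-K_{xy}^2\equiv(1-\alpha^2)(1-G_{xy})^2+\big(1-(1-\alpha)^2\big)G_{xy}^2 .$$
Since $G=K+\alpha J$, it suffices to bound $Z:=\mathsf{PKQ}A$. Put $B=\mathsf QA$, so that $Z=\mathsf{PK}B$. Both $\|Z\|_{\mathsf E}$ and $\|B\|_{\mathsf E}$ are at most $\|A\|_{\mathsf E}$. By idempotence,
$$\|Z\|_{\mathsf E}^2=\langle A,\mathsf{QK}Z\rangle\le\|A\|_{\mathsf E}\|\mathsf{QK}Z\|_{\mathsf E},\qquad\|\mathsf{QK}Z\|_{\mathsf E}^2=\langle\mathsf{QK}Z,\mathsf{KPK}B\rangle.\tag{5.1}$$

Split $\mathsf P=\mathsf P_d+\mathsf P_o$ according to the diagonal and off-diagonal parts of $P$, and split $\mathsf Q$ likewise. The identity
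$$\tau^2-P_{xx}^2\equiv(\tau-P_{xx})\Big(\tau+\sum_{x'}P_{xx'}^2\Big)$$
shows that $\mathsf P_d$ multiplies $\|\cdot\|_{\mathsf E}$ by at most $\tau$. The same holds for $\mathsf Q_d$, so $\mathsf Q_o$ multiplies it by at most $2$. The last inner product in (5.1) equals
$$\langle\mathsf Q_o\mathsf KZ,\mathsf{KP}_o\mathsf KB\rangle+\langle\mathsf Q_d\mathsf KZ,\mathsf{KPK}B\rangle+\langle\mathsf Q_o\mathsf KZ,\mathsf{KP}_d\mathsf KB\rangle .$$
The second and third terms sum to at most $3\tau\|A\|_{\mathsf E}^2$. The first term is
$$\mathsf E\sum_{x,y}K_{xy}\Big(\sum_{y_0\ne y}K_{xy_0}Z_{xy_0}Q_{y_0y}\Big)\Big(\sum_{x_0\ne x}P_{xx_0}K_{x_0y}B_{x_0y}\Big).$$

We regroup this sum so that $P$ accompanies $Z$ and $Q$ accompanies $B$. Define vectors $u^{x_0y_0}$ and $v^{x_0y_0}$ by
$$u^{x_0y_0}_x=P_{xx_0}Z_{xy_0},\qquad v^{x_0y_0}_y=Q_{y_0y}B_{x_0y}.$$
By (4.1), (4.5) and (R3), the first term equals
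$$\sum_{x_0,y_0}\mathsf E\big[(u^{x_0y_0})^TH^{x_0y_0}v^{x_0y_0}\big]\le\frac\kappa2\sum_{x_0,y_0}\mathsf E\big[\|u^{x_0y_0}\|_2^2+\|v^{x_0y_0}\|_2^2\big].$$
Here the vectors have degree at most $6$ and the link matrices have degree at most $3$. Since $\sum_{x_0}P_{xx_0}^2\equiv P_{xx}$, we have
$$\sum_{x_0,y_0}\mathsf E\|u^{x_0y_0}\|_2^2=\sum_{x,y_0}\mathsf E\big[P_{xx}Z_{xy_0}^2\big]\le\tau\|Z\|_{\mathsf E}^2 .$$
In the same way, the vectors $v^{x_0y_0}$ contribute at most $\tau\|B\|_{\mathsf E}^2$. Altogether,
$$\|\mathsf{QK}Z\|_{\mathsf E}^2\le\tau(\kappa+3)\|A\|_{\mathsf E}^2 .$$
The first inequality in (5.1) now gives $\|Z\|_{\mathsf E}\le(\tau(\kappa+3))^{1/4}\|A\|_{\mathsf E}$. ∎

Let $\Delta=L-L^\star$. By (4.2),
$$(I-P)\Delta(I-Q^\star)\equiv0,\qquad(I-P^\star)\Delta(I-Q)\equiv0.\tag{5.2}$$
We first show that, apart from the noise, only a small part of $\Delta$ lies on the observed positions.

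**Proposition 5.2.** *Let $\theta=2(2\sqrt\varepsilon+\eta)^{1/2}$. Then*
$$\|O\circ\Delta\|_{\mathsf E}\le\theta\|\Delta\|_{\mathsf E}+2\sqrt{n_3}\,\delta .$$

*Proof.* Put $A=(I-P^\star)\Delta$ and $B=\Delta(I-Q^\star)$. Both have seminorm at most $\|\Delta\|_{\mathsf E}$. By (5.2),
$$\Delta\equiv\Delta Q^\star+PB,\qquad\Delta\equiv P^\star\Delta+AQ .$$
Substituting these successively into $\langle\Delta,G^\star\circ\Delta\rangle$ gives
$$\|G^\star\circ\Delta\|_{\mathsf E}^2=\langle G^\star\circ(\Delta Q^\star),\Delta\rangle+\langle PB,G^\star\circ(P^\star\Delta)\rangle+\langle B,P(G^\star\circ(AQ))\rangle .$$
Rule (R2) bounds the first two terms, and Lemma 5.1 bounds the third. Hence
$$\|G^\star\circ\Delta\|_{\mathsf E}^2\le(2\sqrt\varepsilon+\eta)\|\Delta\|_{\mathsf E}^2 .$$
The pair of identities (5.2) is unchanged when the starred and unstarred projections are exchanged. So the same argument gives the same bound for $G\circ\Delta$.

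Finally, decompose
$$J=G^\star+(J-G^\star)\circ G+(J-G^\star)\circ(J-G)$$
and multiply entrywise by $O\circ\Delta$. The first two pieces together have seminorm at most $\theta\|\Delta\|_{\mathsf E}$. In the third, write $\Delta=(X-L^\star)-(X-L)$. By (4.3) and (R1), this piece has seminorm at most $2\sqrt{n_3}\,\delta$. ∎

Next, we show that the observed positions must carry a definite part of $\Delta$.

**Proposition 5.3.** *In both cases, $\|\Delta\|_{\mathsf E}\le\Lambda\|O\circ\Delta\|_{\mathsf E}$.*

*Proof.* Write $s=\|O\circ\Delta\|_{\mathsf E}$.

*Case I.* By (5.2), $\Delta\equiv P^\star\Delta+(I-P^\star)\Delta Q$, and the two terms are orthogonal. Thus
$$\|\Delta\|_{\mathsf E}^2\le\|P^\star\Delta\|_{\mathsf E}^2+\|\Delta Q\|_{\mathsf E}^2 .$$
For $W=(F\circ\Delta)Q$, rule (R2) gives
$$\|W\|_{\mathsf E}^2=\langle\Delta,F\circ(WQ)\rangle\le\sqrt\rho\,\|\Delta\|_{\mathsf E}\|W\|_{\mathsf E}.$$
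Hence $\|\Delta Q\|_{\mathsf E}\le\sqrt\rho\|\Delta\|_{\mathsf E}+s$. The same bound holds for $P^\star\Delta$, so
$$\|\Delta\|_{\mathsf E}\le\sqrt{2\rho}\,\|\Delta\|_{\mathsf E}+\sqrt2\,s .$$
Since $\sqrt{2\rho}\le1-(2p-1)/4$, the claim follows.

*Case II.* Put $\Delta_\perp=(I-P^\star)\Delta(I-Q^\star)$. By (5.2) and (4.8),
$$\Delta_\perp\equiv(I-P^\star)\Delta\,Q(I-Q^\star),\qquad Q(I-Q^\star)\equiv TL(I-Q^\star)=T\Delta(I-Q^\star).$$
Let $\Xi=J-O/p$, so that $\Delta=\Xi\circ\Delta+p^{-1}O\circ\Delta$. Then
$$\Delta_\perp\equiv(I-P^\star)(\Xi\circ\Delta)\,T\Delta(I-Q^\star)+p^{-1}(I-P^\star)(O\circ\Delta)\,Q(I-Q^\star).$$
Applying (R3) to $\Xi\circ L$, $\Xi\circ L^\star$ and $T$ yields
$$\|\Delta_\perp\|_{\mathsf E}\le\frac{\sqrt p}{10}\|\Delta\|_{\mathsf E}+\frac sp .$$
On the other hand, (4.10) applies to $\Delta-\Delta_\perp$ and gives
$$\|\Delta-\Delta_\perp\|_{\mathsf E}\le\sqrt{2/p}\,\big(s+\|\Delta_\perp\|_{\mathsf E}\big).$$
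Therefore
$$\|\Delta\|_{\mathsf E}\le\frac3{\sqrt p}\big(s+\|\Delta_\perp\|_{\mathsf E}\big)\le\frac3{10}\|\Delta\|_{\mathsf E}+6p^{-3/2}s,$$
which proves the claim. ∎

We can now state the main result.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let Assumption 2.2 hold with $\tau=\mu r/n$. Suppose that either $p>1/2$ and $\Lambda=6/(2p-1)$, or (4.7) holds and $\Lambda=9p^{-3/2}$. Suppose also that*
$$\mu r\le\frac{c}{\Lambda^8}\,\frac{n}{\log N},\qquad\alpha\le\frac c{\Lambda^8}\min\Big\{1,\ \frac1{\mu r}\sqrt{\frac{n}{n_3\log N}}\Big\}.$$
*Then, with probability at least $1-N^{-3}$, the following holds for all admissible $\mathcal M^\star$ and $\mathcal N$. A feasible functional exists, and every output of Algorithm 4.1 satisfies*
$$\|\mathcal L^c-\mathcal L^\star\|_F\le4\Lambda\delta.\tag{5.3}$$
*In particular, $\mathcal L^c=\mathcal L^\star$ when $\delta=0$.*

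*Proof.* The two inequalities in the hypothesis are exactly (4.9). By Lemma 4.1, evaluation at the true point is feasible. Each of $\alpha$, $\varepsilon$ and $\tau(\kappa+3)$ is at most $C\zeta$, so $\theta\le C\zeta^{1/8}$. For small $c$ this gives $\Lambda\theta\le1/2$. Propositions 5.2 and 5.3 then yield
$$\|\Delta\|_{\mathsf E}\le4\Lambda\sqrt{n_3}\,\delta .$$
By Cauchy–Schwarz, $\|\mathsf E[L]-L^\star\|_F\le\|\Delta\|_{\mathsf E}$. The matrix $\operatorname{bcirc}(\mathcal L^c)$ is the orthogonal projection of $\mathsf E[L]$ onto the block circulant matrices, a subspace containing $L^\star$. Dividing by $\sqrt{n_3}$ proves (5.3). ∎

The tensor of Subsection 3.2 falls under Case II with $\sigma=\|\mathcal L^\star\|$. Combining Theorems 3.1 and 5.4 gives a separation at every fixed sample ratio.

**Corollary 5.5.** *For each $p\in(0,1]$ there are $c_p,C_p>0$ with the following property. For the instance of Subsection 3.2, suppose that $r\le c_pn/\log N$ and*
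$$C_p\,\omega^2\log N\le\alpha\le c_p\min\big\{1,\ \omega/\sqrt{\log N}\big\}.$$
*Then, with probability at least $1-4N^{-3}$, Algorithm 4.1 returns $\mathcal L^\star$, while no model covered by Theorem 3.1 has $\mathcal L^\star$ as a global solution.*

*Remark 5.6 (Computational cost).* The semidefinite program need not be solved exactly. Suppose that the input is rational and that a bound $b_l\ge\|\mathcal L^\star\|$ is known. Let $R$ be an upper bound for $N$, $b_l$, $\delta$, $\Lambda$, the moduli of the observed entries and, in Case II, $1/\sigma$. Bound the moduli of all moments by $2R^{16}$, keep condition 1 of Subsection 4.2 exact, and allow a violation $\xi$ in the other conditions.

Mixing the true point with a small multiple of the uniform measure on a cube shows that the relaxed set contains a ball of radius $\xi R^{-O(1)}$. The ellipsoid method [11] therefore finds a point in it in time polynomial in the input length and $\log(1/\xi)$. The proofs above apply the constraints to polynomially many polynomials with coefficients $R^{O(1)}$, and they take a bounded number of square roots. Hence (5.3) acquires only an additive term $R^{O(1)}\xi^{c}$.

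## 6. Conclusions.

Under standard incoherence, the rank plus $\ell_0$ model is not the limit of efficient robust tensor completion. That model and all its equivalent surrogates can fail near corruption density $\omega^2$. A relaxation that tests the arrangement of the residual succeeds up to density near $\omega$, with a dimension-free error bound.

Three questions remain open. We do not know whether density $\omega$ is optimal for polynomial-time methods. For sample ratios at most $1/2$, our proof needs the condition number bound (4.7), and the powers of $p$ have not been optimized. Finally, the semidefinite program is far too large for practical use, so we report no experiments. It would be interesting to build the link test (4.5) into the sparsity-correction step of a method such as that of [23].

## Appendix A. Proof of Lemma 4.1.

The true point satisfies (4.2), (4.3) and the first two conditions of (4.8) by definition. In this appendix we omit the stars.

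**A.1. Constraints (4.4) and (4.6).** Let $w_x$ be the $x$-th column of $P$. Then $\|w_x\|_2^2\le\tau$ and $\sum_xw_xw_x^T=P$. The entries in one column of $G$ are independent, and
$$P\operatorname{Diag}(G(:,y))P-\alpha P=\sum_x(G_{xy}-\alpha)w_xw_x^T .$$
By (2.1) with $b=\tau$ and $v=\alpha\tau$, this has norm at most $C(\alpha+\tau\log N)$. Likewise,
$$\|P\operatorname{Diag}(F(:,y))P\|\le1-p+C\sqrt{\tau\log N},$$
which in Case I is at most $\rho$ by (4.9). The rows are treated in the same way.

**A.2. Constraint (4.5).** Fix $x_0$ and $y_0$. The factors in (4.1) are dependent across positions, so we decouple them by a random partition, a standard device [9].

Color each tensor index $0$ or $1$ independently and uniformly, and call the coloring $\chi$. Split $K=K^0+K^1$ according to the colors. Put
$$a_x=K^0_{xy_0}\mathbf 1_{x\ne x_0},\qquad a'_y=K^0_{x_0y}\mathbf 1_{y\ne y_0},\qquad H^\chi=\operatorname{Diag}(a)K^1\operatorname{Diag}(a').$$

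Let $x\ne x_0$ and $y\ne y_0$. The tensor entry carried by $(x,y)$ differs from those carried by $(x,y_0)$ and $(x_0,y)$. Thus $\mathbb E_\chi H^\chi_{xy}=H^{x_0y_0}_{xy}/8$, unless the last two positions carry the same entry, in which case the factor is $1/4$. There is at most one such exceptional position in each row and column. Consequently,
$$\|H^{x_0y_0}\|\le8\,\mathbb E_\chi\|H^\chi\|+1.\tag{A.1}$$

Now fix $\chi$. Each of $\|a\|_2^2$ and $\|a'\|_2^2$ is a sum of at most $N$ independent variables in $[0,1]$ with means at most $\alpha$. By (2.1), both are at most $m:=C(\alpha N+\log N)$, except with probability $2N^{-10}$.

Condition on the entries of color $0$, and suppose that these two bounds hold. Write $K_e=\mathbf 1_{e\in\Gamma}-\alpha$. Then
$$H^\chi=\sum_{e:\chi(e)=1}K_eB_e,\qquad B_e=\operatorname{Diag}(a)\Pi_e\operatorname{Diag}(a'),$$
is a sum of independent centered matrices of norm at most $1$. Each $B_eB_e^T$ is diagonal, and $\sum_e\Pi_e=J$ gives
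$$\sum_eB_eB_e^T=\|a'\|_2^2\operatorname{Diag}(a)^2\preceq mI .$$
Similarly, $\sum_eB_e^TB_e\preceq mI$. So (2.1) applies with $b=1$ and $v=\alpha m$. Hence, for each fixed $\chi$,
$$\|H^\chi\|\le t:=C\big(\alpha\sqrt{N\log N}+\log N\big)$$
except with probability $3N^{-10}$.

Since always $\|H^\chi\|\le N$, we get $\mathbb E_\Gamma\mathbb E_\chi(\|H^\chi\|-t)_+\le3N^{-9}$. By Markov's inequality, $\mathbb E_\chi\|H^\chi\|\le t+1$ except with probability $3N^{-9}$. Now (A.1) and a union bound over $(x_0,y_0)$ give (4.5), except with probability $3N^{-7}$.

**A.3. Inequality (4.10).** We adapt the tangent space estimate of [5]. Let $\mathsf TA=A-(I-P)A(I-Q)$, and let $\mathsf S_eA=\Pi_e\circ A$. Both maps are orthogonal projections. If $A$ is supported on $\Pi_e$, then it has at most one nonzero entry per row and column, so
$$\|\mathsf TA\|_F^2\le\|PA\|_F^2+\|AQ\|_F^2\le2\tau\|A\|_F^2 .$$
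Hence $\|\mathsf{TS}_e\mathsf T\|\le2\tau$. Also, $\sum_e\mathsf{TS}_e\mathsf T=\mathsf T$. Apply (2.1) to $\sum_e(\mathbf 1_{e\in\Omega}-p)\mathsf{TS}_e\mathsf T$, with $b=2\tau$ and $v=2p\tau$. Its norm is at most $C(\sqrt{p\tau\log N}+\tau\log N)$, which is at most $p/2$ by (4.9). This proves (4.10).

**A.4. The last constraint in (4.8).** Since $L=PLQ$, its entries have modulus at most $\tau\|L\|$. Its rows and columns have squared norms at most $\tau\|L\|^2$. Apply (2.1) to
$$(J-O/p)\circ L=\sum_e(1-\mathbf 1_{e\in\Omega}/p)\,\mathcal L_e\Pi_e,$$
with $b=\tau\|L\|/p$ and $v=\tau\|L\|^2/p$. As $\tau\log N\le p$, the norm is at most $C\|L\|\sqrt{\tau\log N/p}$. By (4.7), this is at most $\sigma\sqrt p/20$.

The total failure probability is at most $(4N+2)N^{-10}+3N^{-7}\le N^{-3}$. ∎
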